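\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\proj}{\mathbf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\GL}{\mathrm{GL}^+}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\cf}{c_{\mathrm f}}
\newcommand{\ch}{c_{\mathrm h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Stable non-clustering in transformer models]{Stable Non-Clustering in Mean-Field Transformer Models with Layer-Dependent Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

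\begin{abstract}
At any fixed temperature, self-attention on the sphere drives almost every finite configuration of tokens to a single point. We show that this fails when the temperature depends on the layer. In dimension $d\ge3$, for \emph{every} probability measure on the sphere there are a smooth, positive, periodic temperature schedule and an open set of initial measures that stay as close as desired to it, up to rotation, for all time. At large inverse temperature, an arbitrarily small relative modulation already prevents clustering on an open set.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Transformers~\cite{Vas} process a collection of tokens through a long succession of attention layers. In the model of~\cite{GLPR}, the tokens are particles on the sphere $\Sph$, depth plays the role of time, and the token distribution $\mu_t$ solves
\begin{equation}\label{eq:mfad}
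\partial_t\mu_t+\mathrm{div}(\mu_t\cX_{\mu_t,\beta_t})=0,\qquad
\cX_{\mu,\beta}(x):=\int_{\Sph}\proj_x[y]\,e^{\beta\ip xy}\,\mathrm d\mu(y).
\end{equation}
Here $\proj_x[y]=y-\ip xy x$, and $\beta_t>0$ is the inverse temperature of layer $t$. The tokens \emph{cluster} if $\mu_t$ converges to a single point mass.

For constant $\beta_t$, equation~\eqref{eq:mfad} is a gradient flow, and almost every finite configuration clusters~\cite{MTG,GLPR,CRMB,PRY}. States with several groups of tokens can last for a long time~\cite{GKPR,BPA}, but they are unstable. For a continuum of tokens, Chen, Lin, Polyanskiy and Rigollet~\cite{CLPR} showed that point masses are the only local maxima of the energy when $d\ge3$. They also proved that an $L^2$ density with nonzero mean clusters exponentially fast if $\beta$ is small enough, and they noted that their argument allows small, slowly varying query and key matrices. At large $\beta$ their only obstruction is a symmetric example.

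Trained transformers have parameters that are neither small nor the same in all layers. It is therefore natural to ask whether clustering remains the typical behavior for such parameters. Equation~\eqref{eq:mfad} is the most favorable test case. The value matrix is the identity, the scores are isotropic, every interaction is attractive, and only one scalar changes from layer to layer.

We show that the answer is negative for every $d\ge3$, and that there is no constraint at all on the shape in which tokens can remain. Theorem~\ref{thm:universal} states that every probability measure, including the uniform one, is approximated by stable periodic solutions of~\eqref{eq:mfad}. Theorem~\ref{thm:small} states that for large $\beta$, a modulation of the temperature by any fixed percentage is enough to prevent clustering on an open set. Whether generic densities cluster at a large \emph{constant} $\beta$ is a different question, which we do not settle.

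Earlier mechanisms against clustering use further ingredients, such as anisotropic value matrices~\cite{KY,Yi}, perceptrons~\cite{AGR} or auxiliary variables~\cite{IKIH}. Transformers have also been studied as control systems~\cite{GRR,AL}, with the aim of steering given data over a finite horizon. Here a single periodic function, which receives no feedback from the tokens, has to hold an open set of measures forever.

The main results are stated in the next section. Both follow from a general stabilization theorem, given in Section~\ref{sec:general}.

\section{Stable patterns in mean-field attention dynamics}

Throughout, $d\ge3$. A \emph{schedule} is a smooth periodic function $t\mapsto\beta_t>0$. Since~\eqref{eq:mfad} commutes with rotations, we compare measures using
\[
\Wb(\mu,\nu):=\min_{R\in O(d)}W_2(\mu,R_\#\nu).
\]
A \emph{cycle} is a solution $\mu^*_t=\sum_i m_i\delta_{x_i(t)}$ with finitely many distinct atoms that is periodic up to rotation. We call it \emph{stable} if the following two properties hold.
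\begin{enumerate}
\item[(S1)] For every $\delta>0$, all $\mu_0$ in some $W_2$-neighborhood of $\mu_0^*$ satisfy $\Wb(\mu_t,\mu_t^*)\le\delta$ for all $t\ge0$.
\item[(S2)] If $\mu_0$ is close enough to $\mu_0^*$ and is supported close enough to its atoms, then $\Wb(\mu_t,\mu_t')\to0$ exponentially fast, for some cycle $\mu'_t$ with the same number of atoms.
\end{enumerate}

\begin{theorem}\label{thm:universal}
Let $\nu$ be any probability measure on $\Sph$, and let $\delta>0$. There is a schedule with a stable cycle such that $\sup_t\Wb(\mu_t^*,\nu)<\delta$.
\end{theorem}

The schedule in Theorem~\ref{thm:universal} may range over a long interval. For particular $\nu$, a small relative modulation suffices. Let $\nu_3=\frac12(\delta_u+\delta_v)$ with $\ip uv=-\frac13$. For $d\ge4$, let $\nu_d$ be the uniform measure on an orthonormal basis of $\R^d$.

\begin{theorem}\label{thm:small}
Let $\eps\in(0,1)$ and $\delta>0$. For every sufficiently large $\beta$, there is a schedule with
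\[
(1-\eps)\beta\le\beta_t\le(1+\eps)\beta\qquad\text{for all }t
\]
that has a stable cycle with $\sup_t\Wb(\mu_t^*,\nu_d)<\delta$.
\end{theorem}

The neighborhood in (S1) contains smooth positive densities, as well as empirical measures with any large number of tokens. By the law of large numbers in $W_2$, we obtain the following.

\begin{corollary}
In the setting of either theorem, with $\nu=\nu_d$ in the second, there is a nonempty open set of smooth positive densities whose solutions satisfy $\sup_t\Wb(\mu_t,\nu)<\delta$. If $n$ tokens are drawn independently from such a density, their empirical measure satisfies the same bound with probability tending to $1$ as $n\to\infty$. The schedule does not depend on $n$.
\end{corollary}

No constant schedule can do this unless $\nu$ is within $\delta$ of a point mass, because the empirical measures that cluster are dense. Nor is the effect explained by averaging over a period. The averaged kernel is increasing and convex, so by~\cite[Theorem 3.1]{CLPR} its energy has no local maxima other than point masses. Stability comes from the order in which the temperatures are applied.

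The mechanism is as follows. We put three very light tokens in a hole of the configuration. Different temperatures move them in different directions, and a suitable sequence of moves contracts volume in phase space. The coupling between these tokens and the others is tiny, but it is enough to share the contraction among all directions. The last step is related to the stabilization of linear systems of negative trace by vibration or noise~\cite{Mee,ACW}.

The proofs give no useful bound on the period or on the size of the basin. They do not cover $d=2$ or softmax-normalized attention.

\section{Stabilization of general configurations}\label{sec:general}

\subsection{Controls and loops}

Let $F_1,\dots,F_J$ be smooth vector fields on a manifold of dimension $N$. A \emph{control} is a piecewise smooth function $w:[0,T]\to[0,\infty)^J$. It acts through $\dot q=\sum_aw_a(t)F_a(q)$. A \emph{word} is a piecewise constant control that uses one field at a time. A \emph{loop} at $q$ is a control that returns $q$ to itself, and its \emph{monodromy} is the derivative of its flow at $q$.

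Families of controls have fixed breakpoints and are smooth in their parameters. This allows durations to vary, after a change of time. A control is \emph{regular} at $q$ if it is the member $\lambda=0$ of a family $w^\lambda$, with $\lambda$ near $0$ in $\R^N$, whose endpoint from $q$ has invertible derivative in $\lambda$. A family $(w_t)_{t\in[0,T]}$ is regular if the $w_t^\lambda$ can be chosen smooth in $(t,\lambda)$.

We use three standard facts. See~\cite[Chapter 8]{AS} for the first two. The third is the implicit function theorem.
\begin{enumerate}
\item[(C1)] The flow of a control is locally a $C^1$ limit of flows of words, with uniformly converging trajectories.
\item[(C2)] (Krener's theorem.) If the Lie algebra generated by the fields spans the tangent space at $q$, there are arbitrarily short words that are regular at $q$.
\item[(C3)] Take a regular family of controls from $q_1$ to $q_2$. After a small change of $q_1,q_2$ and a $C^1_{\rm loc}$-small change of the fields, a nearby regular family joins the new points.
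\end{enumerate}

\begin{lemma}\label{lem:rankone}
Let nonzero vectors $v_1,\dots,v_J$ span $\R^N$. Suppose that the graph joining $a$ and $b$ when $\ip{v_a}{v_b}\ne0$ is connected. Then the matrices $v_av_a^\top$ generate the Lie algebra $\mathfrak{gl}(N)$.
\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the algebra they generate. Fix $v=v_a/|v_a|$ and put $P=vv^\top$. For $X\in\mathfrak g$ we have $PX=\frac12([P,X]+[P,[P,X]])+\ip v{Xv}P\in\mathfrak g$. Moreover,
\[
P[vz^\top,X]=v(X^\top z)^\top-\ip v{Xv}\,vz^\top .
\]
Hence the subspace $\{z:vz^\top\in\mathfrak g\}$ is invariant under every $v_bv_b^\top$. It contains $v$, so by connectedness it is $\R^N$. Since $a$ was arbitrary, $\mathfrak g=\mathfrak{gl}(N)$.
\end{proof}

\subsection{Frames}

For tokens $x_i$ with masses $m_i$ and \emph{scores} $c_{ij}=\ip{x_i}{x_j}$, equation~\eqref{eq:mfad} reads $\dot x=F_{\beta_t}(x)$, where
\begin{equation}\label{eq:F}
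F_\beta=\sum_{i<j}m_im_je^{\beta c_{ij}}\nabla c_{ij}
\end{equation}
and the gradient refers to the metric $\sum_im_i|\dot x_i|^2$. A common factor in the masses only rescales time, so we do not normalize them. The group $O(d)$ acts freely on configurations that span $\R^d$, and we always work on the quotient. There the $\nabla c_{ij}$ span the tangent space. In fact, those that involve one of $d$ given linearly independent tokens already do.

Suppose that a loop takes $x$ to $Rx$ with $R\in O(d)$. Let $\varphi:\Sph\to\Sph$ be the resulting motion of a massless test token. The \emph{splitting matrices} of the loop are $\Theta_i=R^{-1}D\varphi(x_i)$. They describe how a small cloud around $x_i$ is deformed. Like monodromies, they multiply when loops are concatenated.

Put $D=d-1\ge2$, and let $\omega_1,\dots,\omega_d\in\R^D$ be the unit vertices of a regular simplex. Thus
\begin{equation}\label{eq:omega}
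\sum_j\omega_j=0,\qquad \ip{\omega_i}{\omega_j}=-\frac1D\ \ (i\ne j),\qquad \sum_j\omega_j\omega_j^\top=\alpha I,\quad\alpha:=\frac dD .
\end{equation}

A \emph{frame} consists of points $u_1,\dots,u_n\in\Sph$ spanning $\R^d$, masses $m_i>0$, and a \emph{hole} $e\in\Sph$, such that for some $\ch<1$,
\[
\ip{u_j}e=\ch\ \ (j\le d),\qquad \ip{u_j}e<\ch\ \ (j>d),\qquad \cf:=\max_{i\ne j}\ip{u_i}{u_j}<\ch .
\]
For $j\le d$, write $u_j=\ch e+\varsigma\omega_j'$ with $\varsigma=(1-\ch^2)^{1/2}$. Given a large $K$, put $\gamma_j=1+jK^{-1/3}$. The frame is \emph{$K$-adapted} if, for some isometry $e^\perp\cong\R^D$ and some $A>0$,
\begin{equation}\label{eq:adapted}
|\omega_j'-\omega_j|\le 1/K,\qquad A/2\le m_je^{K\gamma_j^2}\le 2A\qquad(j\le d).
\end{equation}

Fix $\eps\in(0,1)$. For a large parameter $L$, set
\[
\gamma_\pm=1\pm\tfrac\eps2,\qquad g=\min\{\ch-\cf,\,1-\ch\},\qquad \theta=e^{-\gamma_-gL},\qquad \fm=e^{-\gamma_+(1-\ch)L}.
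\]
We add three \emph{light tokens} $p_0,p_1,p_2$, with masses $\fm,\fm/L,\fm/L$.

To introduce coordinates, let $\Xi$ be a complement of the infinitesimal rotations in $\bigoplus_iT_{u_i}\Sph$, and fix $\xi^*\in\Xi$. The $\omega_j'$ are affinely independent. So there is $y^\circ\in\R^D$ for which
\begin{equation}\label{eq:shift}
\ip{\omega_j'}{y^\circ}+\ip e{\xi_j^*}-2K\gamma_j\quad\text{does not depend on }j\le d.
\end{equation}
We use the coordinates $(\zeta,y_0,y_1,y_2)\in\Xi\times(\R^D)^3$ on the quotient given by
\[
x_i=\exp_{u_i}\Big(\frac{\xi_i}L\Big),\quad \xi=\xi^*+\theta\zeta,\qquad p_k=\exp_e\Big(\frac{y^\circ+y_k}{\varsigma L}\Big).
\]
A test token near $e$ has a coordinate $y$ in the same way. Limits and error terms as $L\to\infty$ are always taken in $C^1_{\rm loc}$ in the variables $(\zeta,y_0,y_1,y_2,y)$.

Let $\beta=\gamma L$ with $\gamma>0$ fixed. Expanding the scores to first order gives
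\begin{equation}\label{eq:expansion}
\begin{aligned}
\dot\xi&=O(Le^{\beta\cf})+O(L\fm e^{\beta\ch}),\\
\dot y&=\varsigma^2Le^{\beta\ch}\big(W_\gamma(y)+o(1)\big)+\fm e^\beta\big(y_0-y+o(1)\big),
\end{aligned}
\end{equation}
where
\[
W_\gamma(y)=\sum_{j\le d}m_j\,e^{\gamma(\ip{\omega_j'}{y^\circ+y}+\ip e{\xi_j^*})}\,\omega_j' .
\]
In each line of~\eqref{eq:expansion}, the first term comes from the frame and the second from the light tokens. The rotation needed to keep $\xi$ in $\Xi$ obeys the same bound as $\dot\xi$, and it is absorbed in the first $o(1)$. Each $y_k$ obeys the same equation as $y$.

We call the frame \emph{steerable} if, for some $\xi^*$, there are finitely many values $\beta_a>0$, each either fixed or proportional to $L$, with the following property. Positive multiples of the fields $F_{\beta_a}$ converge to constant fields
\[
\dot\zeta=v_a,\qquad \dot y=0,
\]
and the nonnegative combinations of the $v_a$ fill $\Xi$.

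\begin{theorem}\label{thm:general}
There is $K_0=K_0(d,\eps)$ such that the following holds for every steerable frame that is $K$-adapted for some $K\ge K_0$. For all large $L$, there is a schedule with a stable cycle of $n+3$ atoms. The schedule takes values in the smallest interval $\mathcal I$ containing $[(1-\eps)L,(1+\eps)L]$ and the $\beta_a$. As $L\to\infty$, the cycle converges in $\Wb$, uniformly in time, to $\sum_im_i\delta_{u_i}/\sum_im_i$.
\end{theorem}

\subsection{Main tools}

We order eigenvalues by decreasing modulus, and write $\GL(N)$ for the group of real matrices of positive determinant.

\begin{theorem}\label{thm:semigroup}
Let $S\subset\GL(N)$, $N\ge2$, be an open semigroup. Suppose that for each $1\le k<N$, some element of $S$ has $|\lambda_k|=|\lambda_{k+1}|$. Then $S$ contains a positive multiple of every element of $\GL(N)$.
\end{theorem}

This is a form of a known alternative between domination and the mixing of Lyapunov exponents~\cite{ST,BDP,BM}. We claim no novelty for it, but give a direct proof in Section~\ref{sec:semigroup}.

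The second tool concerns the following \emph{model} for the light tokens, with controls $w_j,\kappa\ge0$:
\begin{equation}\label{eq:model}
\dot y_k=\sum_{j=1}^dw_j(t)\,e^{\ip{\omega_j}{y_k}}\omega_j+\kappa(t)(y_0-y_k),\qquad k=0,1,2.
\end{equation}
Put $B(y)=\sum_jw_je^{\ip{\omega_j}y}\omega_j\omega_j^\top$. Starting from the identity, solve
\[
\dot\Gamma=B(y_0)\Gamma,\qquad \dot G_k=(B(y_k)-\kappa I)G_k .
\]
The derivative of the flow of~\eqref{eq:model} is block triangular, with diagonal blocks $\Gamma,G_1,G_2$. The splitting matrices are $G_0,G_1,G_2$. Note that $\Gamma$ is a positive multiple of $G_0$ and that $\det\Gamma\ge1$.

\begin{theorem}\label{thm:model}
At some configuration $y^*$ of three distinct points, the model has the following loops.
\begin{enumerate}
\item[(a)] A regular family of loops, indexed by $t\in[0,T]$, in which $\Gamma$ and $G_2$ are positive multiples of $I$, and $G_1$ is a positive multiple of
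\[
H=\diag\big(-\tfrac12,\tfrac13,\dots,\tfrac13,-\tfrac14\big).
\]
At $t=0$, the eigenvalues of $G_1$ are smaller in modulus than $1$ and than those of $\Gamma$ and $G_2$. At $t=T$, they are larger than all of these.
\item[(b)] A regular loop with $\det(\Gamma G_1G_2)<1$ for which $G_0,G_1,G_2$ have spectral radius less than $1$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:general}}

\emph{Step 1: the model appears in the limit.}
Let $\gamma_-<\gamma<\gamma_+$, and divide~\eqref{eq:expansion} by $\varsigma^2Le^{\beta\ch}$. Then $\dot y\to W_\gamma(y)$, while
\[
\dot\zeta=O\big((e^{-\gamma gL}+\fm)/\theta\big)\to0 .
\]
For $\gamma=1+\eps$, divide instead by the much larger quantity $\fm e^\beta$. The limit is then $\dot\zeta=0$, $\dot y=y_0-y$.

By~\eqref{eq:adapted} and~\eqref{eq:shift}, the coefficient of $e^{\gamma\ip{\omega_j'}y}\omega_j'$ in $W_\gamma$ is $e^{-K(\gamma-\gamma_j)^2}$, up to a common factor and a factor in $[\frac12,2]$. Since $K(\gamma_i-\gamma_j)^2\ge K^{1/3}$ for $i\ne j$, a positive multiple of $W_{\gamma_j}$ tends to $e^{\ip{\omega_j}y}\omega_j$ as $K\to\infty$. The convergence is uniform over $K$-adapted frames.

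Choose $K_0$ so that, for $K\ge K_0$, we have $\gamma_d<\gamma_+$ and (C3) transfers the loops of Theorem~\ref{thm:model} to the fields $W_{\gamma_j}$. We also require the perturbation to preserve the strict inequalities in that theorem, and to keep the two negative eigenvalues in (a) simple and away from the rest of the spectrum.

Next, append to each loop a word that uses every $v_a$ for a positive time and has zero total displacement. The loops are now regular in all the variables $(\zeta,y_0,y_1,y_2)$, and their monodromy in $\zeta$ is the identity. By (C3), for large $L$ they persist for the true fields, between any two points close to $(0,y^*)$.

Fix such an $L$, and let $N=\dim\Xi+3D$. From now on we consider only trajectories in a bounded open set of coordinates that contains these loops and does not depend on $L$.

\smallskip
\emph{Step 2: an open set of monodromies.}
Choose a point $q$ close to $(0,y^*)$ at which all scores are distinct and $c_{jk}\ne c_{ij}c_{ik}$ for all distinct $i,j,k$. These conditions hold on a dense set.

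The functions $\beta\mapsto e^{\beta c_{ij}(q)}$ and $\beta\mapsto\beta e^{\beta c_{ij}(q)}$ are linearly independent on $\mathcal I$. By~\eqref{eq:F}, linear combinations of finitely many $F_\beta$, $\beta\in\mathcal I$, therefore include two kinds of fields for each pair $ij$. One has the value $\nabla c_{ij}$ at $q$. The other vanishes at $q$ and has derivative $\nabla c_{ij}\otimes\nabla c_{ij}$ there. Since
\[
\ip{\nabla c_{ij}}{\nabla c_{ik}}=(c_{jk}-c_{ij}c_{ik})/m_i\ne0,
\]
Lemma~\ref{lem:rankone} shows that the generated Lie algebra contains a field with any prescribed value and derivative at $q$.

Apply (C2) to the system $\dot q=F_\beta(q)$, $\dot U=DF_\beta(q)U$, started at $(q,I)$. We obtain a point $q'$ as close to $q$ as we wish, and an open set of matrices $U$ close to $I$, such that each $(q',U)$ is reached by a short word. Follow these words by the family (a), adjusted to run from $q'$ to $q$.

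Let $S$ be the interior of the set of monodromies of all loops at $q$. It is an open semigroup. We have shown that it contains a continuous path $M_t$ close to the monodromies of the family (a). We have also shown that some nonempty open set $\mathcal O\subset S$ is realized by uniformly bounded controls.

\smallskip
\emph{Step 3: a contracting loop.}
The matrix $M_t$ has two simple negative eigenvalues that depend continuously on $t$. In the ordering by modulus, one moves from position $N-D+1$ to position $1$, and the other moves from position $N$ to position $D$. If $|\lambda_k(M_t)|>|\lambda_{k+1}(M_t)|$ held for all $t$, no continuous eigenvalue could enter the first $k$ positions. The first negative eigenvalue rules this out for $k\le N-D$, and the second for $D\le k<N$. Hence Theorem~\ref{thm:semigroup} applies to $S$.

It follows that each $P\in\SO(N)$ has a positive multiple that is the monodromy of a loop, with the multiple and the splitting matrices bounded uniformly in $P$. Indeed, fix $U\in\mathcal O$ and take a loop with monodromy $\lambda U^{-1}P$. Following it by the loops that realize $\mathcal O$ gives a neighborhood of $\lambda P$, and $\SO(N)$ is compact.

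Let $Z$ be the monodromy of the loop (b), adjusted to be a loop at $q$. Then $0<\det Z<1$, and the splitting matrices of the light tokens have spectral radius less than $1$. The same holds for the frame tokens. Indeed, for $\beta=\gamma L$, self-attention gives
\[
\nabla\cX(x_i)=-m_ie^\beta I+O(Le^{\beta\ch}).
\]
This is negative definite, and it tends to $-\infty$ after the normalization of Step 1. The fields with fixed $\beta_a$ contribute only a bounded factor.

Write $Z^p=O_p\Sigma_pO_p'$, with $O_p,O_p'\in\SO(N)$ and $\Sigma_p$ diagonal. Let $\Pi\in\SO(N)$ be a cyclic permutation matrix, up to signs, and put $P_p=O_p'^\top\Pi O_p^\top$. Then
\[
(P_pZ^p)^N=O_p'^\top(\Pi\Sigma_p)^NO_p'=\pm(\det Z)^pI .
\]
Run the loop (b) $p$ times, then run a loop realizing a bounded multiple of $P_p$, and repeat this $N$ times. As $p\to\infty$, the monodromy and all splitting matrices of this loop tend to zero. Fix $p$ so that their norms are below $\frac18$.

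By (C1), applied to the system enlarged by test tokens, we can approximate this loop by a word. After a change of time, a word is a piecewise constant function $\beta_t$. Extend it periodically and smooth its jumps. The period map of the resulting schedule has a fixed point $x^*$ near $q$, at which the monodromy and the splitting matrices have norm below $\frac14$. This is the required cycle. It converges as claimed, because its coordinates stay bounded and $\fm\to0$.

\smallskip
\emph{Step 4: stability among all measures.}
Normalize the $n+3$ masses. Say that $\mu$ has \emph{type} $(\Delta,\rho,\eta)$ if there is a configuration $x$, within $\Delta$ of $x^*$ in our coordinates on the quotient, such that
\[
\mu\ge\sum_i\mu^i,\qquad \mu^i\text{ is carried by }B(x_i,\rho)\text{ and has mass }(1-\eta)m_i .
\]
In that case $W_1(\mu,\sum_im_i\delta_{x_i})\le\rho+\pi\eta$.

Let $\varphi$ and $\varphi^0$ be the characteristic flows of these two measures over one period. The kernel is smooth, so Dobrushin's estimate~\cite{Dob} and Gr\"onwall's inequality give
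\[
\|\varphi-\varphi^0\|_{C^1}\le C(\rho+\eta),\qquad \|\varphi\|_{C^2}\le C .
\]
For small $\Delta,\rho,\eta$, it follows that $\varphi$ maps $B(x_i,\rho)$ into $B(\varphi(x_i),\rho/2)$. Also, the configuration $(\varphi^0(x_i))_i$ is within $\Delta/2$ of $x^*$. Thus after one period the solution has type
\[
\big(\tfrac12\Delta+C(\rho+\eta),\ \tfrac12\rho,\ \eta\big).
\]
If $C(\rho+\eta)\le\Delta/2$, it keeps the type $(\Delta,\rho,\eta)$ after every period. All measures with $\mu(B(x_i^*,\rho))>(1-\eta)m_i$ for each $i$ have this type, and they form a $W_2$-neighborhood of $\mu_0^*$. Since $\Delta,\rho,\eta$ can be arbitrarily small, continuous dependence over one period gives (S1).

If $\mu_0$ is carried by these balls, replace each $m_i$ by the mass of the corresponding ball. The attracting fixed point persists, and the same estimate holds with $\eta=0$. Iterating it gives (S2). \qed

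\section{Open semigroups: Proof of Theorem~\ref{thm:semigroup}}\label{sec:semigroup}

We may assume that $S$ is invariant under positive scalars. Since $\GL(N)$ is connected, it suffices to prove that $I\in S$.

Inside an open set of real matrices, the characteristic polynomial can be perturbed freely. To see this, join the Jordan blocks belonging to each eigenvalue by small entries, which makes the matrix conjugate to a companion matrix. In an open semigroup we can therefore proceed as follows. First make the arguments of all eigenvalues rational multiples of $\pi$, keeping their moduli. Then take a power with positive eigenvalues, and perturb again.

We prove by induction on $k$ that $S$ contains a matrix equal, in some basis, to $I_k\oplus E$, where $E$ has spectral radius less than $1$. The procedure above gives $k=1$, and $k=N$ is the claim. Assume the statement for some $k<N$. Applying the procedure to $E$, we may assume that $E$ is diagonal with entries $1>\mu_1>\mu_2>\dots>0$. Any $A\in\GL(k)$ is a product of matrices close to $I_k$, so
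\begin{equation}\label{eq:block}
A\oplus E^p\in S\quad\text{for all large }p.
\end{equation}

We first find $X\in S$ whose upper left $k\times k$ block $X_{11}$ is singular. By the hypothesis and the procedure above, some $h\in S$ has $\lambda_k,\lambda_{k+1}=re^{\pm i\vartheta}\notin\R$ and no other eigenvalue of modulus $r$. Let $\vartheta$ vary in a short interval, with the eigenvectors fixed, and call the result $h_\vartheta$. The $k$-th exterior power of $h_\vartheta$ has exactly two dominant eigenvalues. Hence, uniformly in $\vartheta$,
\[
\det\,(h_\vartheta^p)_{11}=(\lambda_1\cdots\lambda_{k-1}r)^p\big(\mathrm{Re}(ze^{ip\vartheta})+o(1)\big).
\]
Here $z$ is twice the product of a minor of the right eigenvectors and a minor of the left eigenvectors. It is nonzero after a generic small conjugation. So for large $p$ the determinant vanishes at some $\vartheta$, which gives $X$.

Perturb $X$ so that $X_{11}$ has rank $k-1$ and the leading minor of order $k+1$ is nonzero. Choose a nilpotent matrix $J$ with the same range as $X_{11}$, and an invertible $A$ with $X_{11}A=J$. Using a reflection along $\ker X_{11}$, we can arrange $\det A>0$. In a suitable basis, $J$ is the companion matrix of $\lambda^k$.

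Put $\eta=\mu_1^{p/(k+1)}$. For $b$ in the closed unit ball of $\R^k$, let $J_b$ be the companion matrix of $\lambda^k+\sum_{j=1}^kb_j\eta^j\lambda^{k-j}$ in that basis. Let $X_b$ be $X$ with $X_{11}$ replaced by $J_bA^{-1}$. By~\eqref{eq:block}, $M=X_b(A\oplus E^p)$ belongs to $S$ for large $p$.

The coefficients of the characteristic polynomial of $M$ are signed sums of principal minors. Those within the first $k$ indices give the coefficients for $J_b$. The leading minor of order $k+1$ is asymptotic to a nonzero multiple of $\eta^{k+1}$. Every other principal minor of order $j$ is $o(\eta^j)$, since the index $k+l$ contributes a factor $\mu_l^p$. Therefore, uniformly in $b$,
\[
\eta^{-N}\det(\eta\lambda I-M)\longrightarrow\lambda^{N-k-1}\big(\lambda^{k+1}+b_1\lambda^k+\dots+b_k\lambda+c\big),\qquad c\ne0 .
\]
The two factors are coprime. So for large $p$, the left side has a monic factor of degree $k+1$ whose middle coefficients are $b+o(1)$ and are continuous in $b$. By Brouwer's theorem, they vanish for some $b$. For this $b$, the $k+1$ largest eigenvalues of $M$ are the $(k+1)$-th roots of a nonzero real number, and the others are strictly smaller. A multiple of $M^{2(k+1)}$ completes the induction. \qed

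\section{Three light tokens: Proof of Theorem~\ref{thm:model}}

Put $s_k=y_k-y_0$. Along a given trajectory, we can absorb $e^{\ip{\omega_j}{y_0(t)}}$ into $w_j(t)$. The model then becomes
\begin{equation}\label{eq:relative}
\dot y_0=\sum_jw_j\omega_j,\qquad \dot s=\sum_jw_jY_j(s)-\kappa s,\qquad Y_j(s)=(e^{\ip{\omega_j}s}-1)\omega_j .
\end{equation}
Here $G_k$ is the derivative of the $s$-flow at $s_k$, with $s_0=0$, and $\dot\Gamma=\sum_jw_j\omega_j\omega_j^\top\Gamma$. For a fixed initial point, smooth families of controls for~\eqref{eq:relative} correspond to smooth families for~\eqref{eq:model}.

Two controls change the scale without moving $y_0$. \emph{Shrinking} by $r\in(0,1)$ uses only $\kappa$, and maps $s$ to $rs$. \emph{Expanding} runs the field $Y=\sum_jY_j$ for the time $t_r=\alpha^{-1}\log(1/r)$.

The field $Y$ is the gradient of the strictly convex, coercive function $\sum_je^{\ip{\omega_j}s}$, and $Y(s)=\alpha s+O(|s|^2)$. So its backward flow $e^{-tY}$ tends to $0$ at rate $\alpha$, and variation of constants shows that
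\begin{equation}\label{eq:koenigs}
h_r:=r^{-1}e^{-t_rY}\longrightarrow h\quad\text{in }C^1_{\rm loc}(\R^D)\text{ as }r\to0 .
\end{equation}
We have $h(0)=0$, $Dh(0)=I$ and $h\circ e^{-tY}=e^{-\alpha t}h$. Hence $h$ is injective and has positive Jacobian. Expanding maps $r\sigma$ to $h_r^{-1}(\sigma)$.

\subsection{Steering positions and derivatives}

The next proof uses the enlargement method of Jurdjevic and Kupka~\cite{JK}.

\begin{lemma}\label{lem:steer}
Let $y,y'$ be configurations of three distinct points, and let $H_0,H_1,H_2\in\GL(D)$. There is a regular control from $y$ to $y'$ such that $G_1=H_1$, and $G_0,G_2$ are positive multiples of $H_0,H_2$. Moreover, $\det G_2\ge c\det G_1$, where $c>0$ depends only on $y'$.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the manifold of tuples $(y_0,\sigma_1,\sigma_2,G_0,G_1,G_2)$, where $\sigma_0=0,\sigma_1,\sigma_2$ are distinct, $G_k\in\GL(D)$, and $G_0,G_2$ are taken modulo positive scalars. It is connected because $D\ge2$. A pair $(v,X)$, consisting of a vector and a vector field on $\R^D$ with $X(0)=0$, acts on $\mathcal M$ by
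\[
\dot y_0=v,\qquad\dot\sigma_k=X(\sigma_k),\qquad\dot G_k=DX(\sigma_k)G_k .
\]
In the variable $\sigma=s/r$, system~\eqref{eq:relative} provides the pairs $A_j^r=(\omega_j,r^{-1}Y_j(r\sigma))$ and $C=(0,-\sigma)$. It therefore also provides $Q^r=r^{-1}(\sum_jA_j^r+\alpha C)$. By~\eqref{eq:omega}, as $r\to0$ the pairs $A_j^r$ and $Q^r$ converge smoothly to
\[
A_j=(\omega_j,\omega_j\omega_j^\top\sigma),\qquad Q=\Big(0,\ \tfrac12\sum_j\ip{\omega_j}\sigma^2\omega_j\Big).
\]

We first check that the Lie algebra generated by $A_j,C,Q$ spans every tangent space of $\mathcal M$. By Lemma~\ref{lem:rankone}, brackets of the $A_j$ give all trace-free linear fields. Together with $C$ and the $A_j$, this gives all linear fields and all translations of $y_0$.

The field $Q$ is nonzero and divergence free. The divergence-free homogeneous polynomial fields of a given degree form an irreducible $\mathfrak{sl}(D)$-module. Moreover, in coordinates $z$ on $\R^D$ we have $[z_1^2\partial_2,z_2^l\partial_1]\ne0$. By induction on the degree, the algebra contains all divergence-free polynomial fields that vanish to second order at $0$. Such a field can have any values and any trace-free derivatives at $\sigma_1$ and $\sigma_2$. To see this, write its components as $\sum_b\partial_b\Omega_{ab}$ with $\Omega$ antisymmetric, and interpolate the $2$-jets of $\Omega$ at $0,\sigma_1,\sigma_2$. This proves the claim.

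Next, let $\mathcal R$ be the closure of the set reached from a point of $\mathcal M$ by words in $A_j,C,Q$. Since $\sum_jA_j+\alpha C=0$, (C1) shows that $\mathcal R$ is invariant under the flows of $A_j$ and $C$ in both directions. So it is invariant under $\SO(D)$, and hence under the forward flow of every rotated copy of $Q$. These copies average to zero, because $Q$ is the gradient of a cubic form. Their convex cone is therefore a linear space, and it contains $-Q$. By the Chow--Rashevskii theorem~\cite[Chapter 5]{AS}, $\mathcal R=\mathcal M$.

Applying (C2) to the reversed fields, we see that any target is reached by regular words from an open set of points. Thus any two points of $\mathcal M$ are joined by a regular word.

Finally, shrink $y$ by $r$. For small $r$, (C3) and~\eqref{eq:koenigs} give a regular word in $A_j^r,C,Q^r$ from the point with positions $(y_0,s_1,s_2)$ and identity matrices to the point
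\[
\big(y_0',\ h_r(s_1'),\ h_r(s_2'),\ (Dh_r(s_k')H_k)_{k=0,1,2}\big).
\]
Expanding then brings us to $y'$ with the required matrices. Each of $A_j,C,Q$ has constant divergence. Hence $\det G_2/\det G_1\to\det Dh(s_1')/\det Dh(s_2')$ as $r\to0$, which gives the last assertion.
\end{proof}

\subsection{Proof of (a)}

Take $w_j=1$ for all $j$, and a large constant $\kappa$. We have $Y(\tau\omega_1)=(e^\tau-e^{-\tau/D})\omega_1$. The equation $e^\tau-e^{-\tau/D}=\kappa\tau$ has roots $\tau_1\sim-D\log\kappa$ and $\tau_2\sim\log\kappa$. So $y^*=(0,\tau_1\omega_1,\tau_2\omega_1)$ is an equilibrium of this control, which we call \emph{resting}.

The matrices $B(y_k^*)$ are diagonal in any orthonormal basis containing $\omega_1$. Also, $B(0)=\alpha I$ and $\tr B(\tau\omega_1)=e^\tau+De^{-\tau/D}$. The numbers $a_k=\tr(B(y_k^*)-\kappa I)$ therefore satisfy
\[
a_1\sim D^2\kappa\log\kappa,\qquad a_2\sim\kappa\log\kappa .
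\]
Fix $\kappa$ so that $a_1>\max\{a_2,d\}$.

Let $\Pi\in\SO(D)$ permute the basis cyclically, up to signs. By Lemma~\ref{lem:steer}, some loop at $y^*$ has $G_0,G_1,G_2$ equal to positive multiples of $I,\Pi,\Pi$. Rest for a time $t$, run this loop, and repeat $D$ times. The resulting matrices $\Gamma,G_1,G_2$ are fixed matrices multiplied by the scalars $e^{dt},e^{a_1t},e^{a_2t}$, respectively.

Continue by steering to $(0,\tau_2\omega_1,\tau_1\omega_1)$ and resting there for a time $t'$. Then return to $y^*$ by Lemma~\ref{lem:steer}. Choose the return so that, at $t=0$, the whole loop has $G_1=H$ and has $G_0,G_2$ equal to positive multiples of $I$. For general $t$ we then have
\[
\Gamma=\rho_0e^{dt}I,\qquad G_1=e^{a_1t}H,\qquad G_2=\rho_2e^{a_2t}I .
\]
Here $\rho_0\ge1$, because $\det\Gamma\ge1$. The last assertion of the lemma gives $\rho_2^D\ge c\,e^{(a_1-a_2)t'}$, with $c$ independent of $t'$. Choose $t'$ so that $\rho_2\ge1$, and then take $T$ large. The family is regular because its last segment is. \qed

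\subsection{Proof of (b)}

Steer from $y^*$ to a configuration in which $s_1,s_2$ are small, distinct, nonzero multiples of $\omega_1$. Let $\ell$ be large, and put $r=\ell^{-2}$. Shrink by $r$. For $j=1,\dots,d$ in turn, use $w_j=\kappa=1$ in~\eqref{eq:relative} for a time $\ell$, with the other controls zero. Then expand. Since $\sum_j\omega_j=0$, these moves leave $y_0$ where it was.

During the $j$-th phase, $\sigma=s/r$ solves
\[
\dot\sigma=(\omega_j\omega_j^\top-I)\sigma+O(r),
\]
with the error in $C^1_{\rm loc}$. The linear part generates a contraction semigroup that tends to $P_j=\omega_j\omega_j^\top$, and the accumulated error is $O(r\ell)$. So as $\ell\to\infty$, the total map on $s$ converges in $C^1$, near $0$, to
\[
s\longmapsto h^{-1}(P_d\cdots P_1s).
\]
By~\eqref{eq:omega}, $P_d\cdots P_1\omega_1\ne0$. The endpoint therefore converges to a configuration $y^\flat$ of distinct points, and each $G_k$ converges to a matrix of rank one. By Liouville's formula,
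\[
\det\Gamma=O(r^{-D}e^{d\ell}),\qquad\det G_k=O(e^{-(D-1)d\ell}).
\]
Since $D\ge2$, we get $\det(\Gamma G_1G_2)=O(\ell^{2D}e^{(3-2D)d\ell})\to0$.

By Lemma~\ref{lem:steer}, choose a regular control from $y^\flat$ to $y^*$ whose $k$-th matrix maps the range of the $k$-th rank-one limit into its kernel. For large $\ell$, (C3) adjusts this control so that it closes the loop. The matrices $G_k$ of the resulting regular loop tend to nilpotent matrices, and its determinant tends to zero. \qed

\section{Webs of tokens: Proof of Theorem~\ref{thm:universal}}

Fix $K=K_0(d,\frac12)$. By Theorem~\ref{thm:general}, it suffices to find a steerable $K$-adapted frame whose normalized measure is as close to $\nu$ as we wish. We hold heavy tokens in place by taut chains of light ones. The argument uses the idea of prestress stability from rigidity theory~\cite{CW}. A \emph{stress} on a set of pairs is a family of positive numbers $w_{ij}$ with $\sum w_{ij}\,\mathrm dc_{ij}=0$.

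\smallskip
\emph{Step 1: a web under tension.}
Fix $e\in\Sph$ and identify $e^\perp$ with $\R^D$. Let $a_0=-e$, and let $a_1,\dots,a_d$ lie at the same small distance from $e$, in the directions $\omega_j$. These points are the vertices of a simplex with $0$ in its interior, so they triangulate the sphere.

Choose generic points $b_1,\dots,b_p$, with $p\ge d$, outside the small cell containing $e$. We call the $a_j$ and $b_l$ \emph{nodes}. We choose them, together with positive weights $\bar m$, so that the weighted nodes approximate $\nu$. Insert the $b_l$ one at a time, joining each to the $d$ vertices of the cell that contains it. The resulting edges are geodesics of length less than $\pi$, and they meet only at nodes.

The covectors $\mathrm dc_{ij}$ of the edges positively span the cotangent space of the nodes modulo rotations. Equivalently, a motion with $\mathrm dc_{ij}\le0$ on all edges is a rotation. For the initial simplex, write $\sum_it_ia_i=0$ with $t_i>0$. Then $t_it_j$ is a stress, so all $\mathrm dc_{ij}$ vanish and the motion is a rotation. The property survives each insertion, because the directions from the new node to its neighbors positively span its tangent space.

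Let $g_j$ lie on the geodesic from $e$ to $a_j$, at a small distance $\varrho$ from $e$. Add the edges $g_ja_j$ and the \emph{inner} edges $g_ig_j$. By symmetry, these carry positive weights that balance at each $g_j$. The forces that they exert on the nodes can be cancelled by positive weights on the old edges. So the whole web carries a stress.

\smallskip
\emph{Step 2: chains.}
We place \emph{chain tokens} along every edge that is not inner. Consecutive tokens on an edge, and the pairs $g_ig_j$, are called \emph{links}. We give each token a radius $r_i>0$ such that
\begin{equation}\label{eq:radii}
|x_i-x_j|^2\ge r_i^2+r_j^2\quad(i\ne j),\qquad\text{with equality exactly on links}.
\end{equation}
To do so, take $\varrho\ll r\ll R\ll1$. The nodes get radius $R$, and the $g_j$ get radius $|g_1-g_2|/\sqrt2$. On each edge, use as many chain tokens of radius $r$ as fit with the prescribed link lengths. Then increase their common radius within $[r,2r]$ until the chain fits exactly.

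The other inequalities in~\eqref{eq:radii} are strict. This is clear for tokens on the same edge. Chains that meet at a node are separated by a multiple of $R\gg r$. The chains near $e$ leave it at mutually obtuse angles, and each of their tokens is closer to its own $g_j$ than to the other $g_i$. All remaining pairs are far apart compared with $R$.

The stress passes to the links: keep the tension $w_{ij}\sin\vartheta_{ij}$ constant along each chain, where $\vartheta_{ij}$ is the length of the link.

We also arrange that each score involving one of $b_1,\dots,b_d$ differs from every other score. Before fitting the chains, perturb the $b_l$ so that this holds among the nodes and the $g_j$, and so that these scores are nonzero. After fitting them, slide the chain tokens slightly along their edges and adjust their radii. The equalities in~\eqref{eq:radii} impose one condition per chain, on the alternating sum of its squared link lengths. This sum has nonzero derivative in the position of each token of the chain. So any three chain tokens can be moved freely.

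It remains to see that an equation $\ip{b_l}x=\ip{x'}{x''}$ between the scores of two different pairs is not an identity in these positions. Such an identity would extend analytically to the whole great circles. If some chain token occurred on one side only, replacing it by its antipode would give $\ip{b_l}x\equiv0$. Otherwise, either no chain token occurs, or both sides pair the same chain token with a node or a $g_j$. In every case, moving the chain token $x$, if there is one, to a node on its circle contradicts the choice of the $b_l$. So a generic slide works. Call the resulting configuration $x^0$.

\smallskip
\emph{Step 3: a nondegenerate equilibrium.}
Let $\mathcal K$ be the space of motions, modulo rotations, with $\mathrm dc_{ij}=0$ on all links. We claim that for every stress $w$ on the links, the Hessian of $\sum w_{ij}c_{ij}$ is negative definite on $\mathcal K$.

Consider a motion in $\mathcal K$. The chains are straight, so every edge length is stationary. By Step 1, we may assume that the nodes are fixed. The $g_j$ move by an infinitesimal rotation $\Omega$. The edges $g_ja_j$ force $\ip{\Omega e}{\omega_j}=0$ for all $j$, so $\Omega e=0$. The chain tokens move perpendicularly to their edges.

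Compute the Hessian along a curve that fixes the nodes and rotates the $g_j$ rigidly about $e$. It equals $-\sum w_{ij}\sin\vartheta_{ij}\,\ddot\vartheta_{ij}$. Inner edges contribute nothing, and the tension is constant along each chain. Extend the chain $g_ja_j$ by the segment $eg_j$, whose length does not change. Then $\sum\ddot\vartheta_{ij}$ over any chain is the second variation of the length of a geodesic shorter than $\pi$, with fixed endpoints, under a perpendicular variation. It is positive unless the variation vanishes. This proves the claim.

For a large $\Lambda$, assign the masses
\[
m_i=\bar m_i\,e^{\Lambda(r_i^2-R^2)/2}.
\]
Here $\bar m_i$ is the chosen weight for a node, $e^{-K\gamma_j^2}$ for $g_j$, and $1$ for a chain token. As $\Lambda\to\infty$, all masses except those of the nodes tend to zero.

In a chart of the quotient, write $x=x^0+\chi/\Lambda$ and $\chi=\chi'+\chi''$, with $\chi''\in\mathcal K$ and $\chi'$ in a complement. By~\eqref{eq:radii}, the energy $\sum_{i<j}m_im_je^{\Lambda c_{ij}}$ is a constant multiple of
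\[
\mathcal E=\sum_{\rm links}\bar m_i\bar m_j\,e^{\mathrm dc_{ij}(\chi')}\Big(1+\frac1{2\Lambda}\mathrm d^2c_{ij}(\chi,\chi)\Big)+O(\Lambda^{-2}),
\]
with the error in $C^2_{\rm loc}$. The leading term is strictly convex in $\chi'$, and it is coercive because the links carry a stress. At its minimum, the numbers $\bar m_i\bar m_je^{\mathrm dc_{ij}(\chi')}$ form a stress.

The equations $\partial_{\chi'}\mathcal E=0$ and $\Lambda\,\partial_{\chi''}\mathcal E=0$ thus converge to a triangular system. Its second equation is affine in $\chi''$, with invertible linear part by the claim. So the limit system has a nondegenerate solution. By the implicit function theorem, for large $\Lambda$ the field $F_\Lambda$ has a nondegenerate zero $x^\Lambda$, and $x^\Lambda\to x^0$.

\smallskip
\emph{Step 4: the frame.}
Fix a large $\Lambda$. At $x^\Lambda$, each score involving $b_1,\dots,b_d$ still differs from all the others. By~\eqref{eq:F}, its gradient lies in the span of the vectors $F_\beta(x^\Lambda)$, $\beta>0$. Since $b_1,\dots,b_d$ are linearly independent, finitely many vectors $F_{\beta_a}(x^\Lambda)$ span the tangent space.

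For small $\eta>0$, the field $F_\Lambda+\eta\sum_aF_{\beta_a}$ has a zero $u$ near $x^\Lambda$. At $u$, a positive combination of spanning vectors vanishes. So the vectors $F_\Lambda(u)$ and $F_{\beta_a}(u)$ positively span.

Take $u$ as the frame, listing the perturbed $g_j$ first. Take as the hole the point near $e$ that is equidistant from them. This is a frame, because $\varrho$ is smaller than the distance between any two tokens and than the distance from $e$ to any other token. It is $K$-adapted if $\Lambda$ is large and $\eta$ is small.

Finally, take $\xi^*=0$. For fixed $\beta$, the field $(\theta/L)F_\beta$ of the system enlarged by the three light tokens has $\dot\zeta=F_\beta(u)+o(1)$ and $\dot y=O(\theta)$. So the frame is steerable. \qed

\section{Small modulations: Proof of Theorem~\ref{thm:small}}

For $d=3$, let $u_1,\dots,u_4$ be a regular tetrahedron, and let $e=-u_4$. Then $\cf=-\frac13$ and $\ch=\frac13$. For $d\ge4$, let $u_1,\dots,u_d$ be an orthonormal basis, $u_{d+j}=-u_j$, and $e=d^{-1/2}\sum_{j\le d}u_j$. Then $\cf=0$ and $\ch=d^{-1/2}$. In both cases the $\omega_j'$ form a regular simplex, and
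\begin{equation}\label{eq:g}
g=\ch-\cf\le1-\ch .
\end{equation}

Take $m_j$ close to $e^{-K\gamma_j^2}$ for $j\le d$. Take $m_4$ close to $m_1$ if $d=3$, and $m_{d+j}$ close to $1$ if $d\ge4$. Here closeness refers to ratios. For large $K\ge K_0$, the frame is $K$-adapted and its normalized measure is within $\delta/2$ of $\nu_d$ in $\Wb$. It remains to prove steerability using values $\gamma L$ with $\gamma$ in the interval $\mathcal J=[1-\eps,1-\frac34\eps]$.

Call a pair $ij$ a \emph{contact} if $\ip{u_i}{u_j}=\cf$. We group the contacts into blocks. For $d=3$, all six form one block. For $d\ge4$, each square $\{\pm u_i,\pm u_j\}$ gives a block of four. The map $\xi\mapsto z=(\mathrm dc_{ij}(\xi))$ identifies $\Xi$ with the vectors on contacts that sum to zero on every block. For the tetrahedron, this follows by counting dimensions. For $d\ge4$, the map splits over the squares, and on each square it records the changes of the four arcs, up to sign.

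Let $\gamma\in\mathcal J$ and $\beta=\gamma L$, and multiply~\eqref{eq:expansion} by $\theta/(Le^{\beta\cf})$. By~\eqref{eq:g}, we have $\fm e^{\gamma gL}\to0$ and $\dot y=O(\theta e^{\gamma gL})\to0$. By~\eqref{eq:F},
\[
\dot\zeta\longrightarrow v_\gamma:=\sum_{\rm contacts}m_im_je^{\gamma z_{ij}}\nabla c_{ij}(u),\qquad z_{ij}=\mathrm dc_{ij}(\xi^*).
\]

The function $\psi(z)=\log\int_{\mathcal J}e^{\gamma z}\,\mathrm d\gamma$ is an increasing analytic diffeomorphism of $\R$. So there is a unique $\xi^*$ for which $\psi(z_{ij})+\log(m_im_j)$ is constant on each block, and $z$ depends analytically on the masses. The $\nabla c_{ij}(u)$ sum to zero on each block. Hence $\int_{\mathcal J}v_\gamma\,\mathrm d\gamma=0$ for this choice.

At equal masses, the differential of $z_{ij}$ is $-1/\psi'(0)$ times the difference between $\mathrm d\log(m_im_j)$ and its average over the block. These differentials are pairwise distinct. By analyticity, we can choose the masses above so that the $z_{ij}$ are pairwise distinct.

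The functions $\gamma\mapsto e^{\gamma z_{ij}}$ are then linearly independent, so the $v_\gamma$ span $\Xi$. Their integral vanishes, so they lie in no closed half-space. Thus finitely many of them positively span $\Xi$, and the frame is steerable. Theorem~\ref{thm:general}, with $L$ equal to the $\beta$ of Theorem~\ref{thm:small}, completes the proof. \qed

\end{document}
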